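# Universal Periodic Extremum Seeking for LQR Needs About $mn^2/2$ Experiments per Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many experiments periodic extremum seeking needs in order to solve a Linear Quadratic Regulator (LQR) problem with $n$ states and $m$ inputs. The EXP-LQR algorithm of Carnevale, Mimmo, and Notarstefano tests every dither from $n$ initial states, so it runs at least $n(mn+1)$ experiments per period to tune $mn$ parameters. We allow any fixed periodic schedule of initial states, dithers, and zero-mean linear demodulation. We call a schedule universal if, under suitable tuning, it preserves stability and converges practically and exponentially on every controllable plant, from every stabilizing gain. For $n\ge4$, we prove that the shortest universal schedule has between $mn(n-1)/2+n$ and $m(n+2)(n+3)/2$ experiments. With at most $n$ distinct initial states, the minimum is exactly $n(mn+1)$. The lower bounds follow from an algebraic condition whose violation makes the algorithm destabilize some plant. The upper bound aligns each dither with its initial state and yields a global descent direction that is in general not the gradient.

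## I. Introduction

Policy optimization designs a feedback gain from measured costs, without identifying a model. For LQR, its analysis rests on the gradient dominance of the cost [2], [3]. When only cost values are available, the methods differ in how they choose the gain perturbation and the initial state of each experiment.

Randomized methods draw the two independently at every iteration, see, e.g., [2], [4], [5]. Deterministic methods use periodic dithers instead. In [6], extremum seeking tunes a time-varying gain from at least $n$ initial conditions. The EXP-LQR algorithm [1] combines an orthonormal dither with $n$ finite-time experiments per iteration, one from each canonical basis vector. Its authors show that all tested gains are stabilizing and that the iterates converge exponentially to an arbitrarily small neighborhood of the optimum.

Short deterministic perturbation sequences were studied in [7], [8]. In particular, a zero-mean orthonormal dither in $d$ variables has minimal period $d+1$ [8]. Using that dither in EXP-LQR gives $n(mn+1)$ experiments per period, the shortest periodic design with this guarantee that we know of. These results concern a single objective function, whereas each LQR experiment measures a cost that depends on its initial state. The work [9] studies training from few initial states, with an emphasis on extrapolation. The lower bounds in [10], [11] are statistical and do not constrain noise-free periodic designs.

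Since the gain has only $mn$ entries, one may hope to vary the dither and the initial state together and keep the guarantee of [1] with $O(mn)$ experiments per period. Our contribution is to show that this is impossible, and to find the asymptotically optimal length, for fixed periodic schedules with zero-mean linear demodulation.

For $n\geq 4$, we first show that preserving stability on every plant forces the moments of the schedule into a rigid form (Theorem 1). We deduce that at least $mn(n-1)/2+n$ experiments are needed, and at least $n(mn+1)$ if there are only $n$ initial states (Theorem 2). We then construct a universal schedule with $m(n+2)(n+3)/2$ experiments (Theorem 3). Thus the evaluation procedure of [1] can be shortened by an asymptotic factor of two, and by no more.

The instability arises at a corner of the set of stabilizing gains. This mechanism is reminiscent of oblique reflection in a wedge [12] and of the failure of gradient play in linear-quadratic games [13]. Our dimension count follows the pattern of Cartan's test [14]. The construction starts from the quartic identity behind Mysovskikh's simplex cubature formula [15]; see [16] for such identities.

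Section II gives an algebraic preliminary, and Section III formulates the problem. Section IV states the results, Section V proves them, and Section VI gives examples.

*Notation.* Matrices carry the Frobenius inner product and norm. The canonical bases of $\mathbb R^n$ and $\mathbb R^m$ are $\{e_i\}$ and $\{\hat e_\alpha\}$. We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $\operatorname{ran}$ for the range, and $H^*$ for the conjugate transpose of $H$.

## II. Preliminaries: Rigidity of Quadratic Matrix Families

The following result does not involve control systems. It will turn a pairwise condition on the experiments into a global formula.

**Lemma 1 (Rigidity).** *Let $n\ge4$, and let $c(v)$ be a matrix with $n$ columns whose entries are quadratic forms in $v\in\mathbb R^n$. Suppose that, whenever $c(v_1)$ is nonzero on $\{v_1,v_2\}^\perp$, there is $t\ge0$ such that $c(v_2)=t\,c(v_1)$ on that subspace. Then*
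$$c(v)=(v^\top Xv)\,c_0+\ell(v)v^\top$$
*for some $X\succeq0$, some constant matrix $c_0$, and some vector $\ell(v)$ of linear forms.*

Appendix A contains the proof.

## III. Problem Setup

### A. Data-Driven LQR

A *plant* is a tuple $(A,B,Q,R)$ with $(A,B)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ controllable and $Q,R\succ0$. For a gain $K$, let $F=A+BK$, and let $\mathcal K$ be the open set of gains for which $F$ is Schur. An experiment of length $T$ from the state $x$ returns
$$V_T(K,x)=\frac12\sum_{t=0}^{T-1}x^\top (F^t)^\top(Q+K^\top RK)F^tx .$$

On compact subsets of $\mathcal K$, $V_T$ and its gradient in $K$ converge uniformly to $V(K,x)=\frac12x^\top P_Kx$ and its gradient, where $P_K=Q+K^\top RK+F^\top P_KF$. The objective is $J(K)=\frac1n\sum_iV(K,e_i)$, and its minimizer is $K^\star$. With $E=RK+B^\top P_KF$ and $\Sigma=\sum_{t\ge0}F^t(F^t)^\top$, differentiation gives
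$$\nabla V(K,x)=E\sum_{t\ge0}F^txx^\top(F^t)^\top,\qquad \nabla J(K)=\tfrac1nE\Sigma. \tag{1}$$

We use the following facts from [2], [3]. The function $J$ is smooth on $\mathcal K$ and has compact sublevel sets. Moreover, there are $\psi,\mu>0$ such that, on $\mathcal K$,
$$\psi\|K-K^\star\|^2\le J(K)-J(K^\star)\le\mu\|\nabla J(K)\|^2. \tag{2}$$

### B. Periodic Schedules of Experiments

A *schedule* is a list of $N$ triples $(x_j,D_j,M_j)$. Here $x_j\in\mathbb R^n$ is a unit initial state, $D_j\in\mathbb R^{m\times n}$ is a dither, and $M_j\in\mathbb R^{m\times n}$ is a demodulation matrix. We require $\sum_jM_j=0$.

The list is partitioned into nonempty batches $\mathcal I^0,\dots,\mathcal I^{p-1}$, which are repeated periodically. The schedule may depend on $m$ and $n$, but not on the plant or on the tuning parameters $\gamma,\delta,T$. We denote by $\nu$ the number of distinct initial states.

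At iteration $k$, the algorithm measures $y_j^k=V_T(K^k+\delta D_j,x_j)$ for $j\in\mathcal I^k$ and sets
$$
\begin{aligned}
z^{k+1}&=z^k+\gamma\Big(\frac1{|\mathcal I^k|}\sum_{j\in\mathcal I^k}y_j^k-z^k\Big),\\
K^{k+1}&=K^k-\frac\gamma\delta\sum_{j\in\mathcal I^k}(y_j^k-z^k)M_j .
\end{aligned}\tag{3}
$$
EXP-LQR is the case in which batch $k$ consists of $(e_i,D^k,2D^k/n)$ for $i=1,\dots,n$.

**Definition 1 (Universal Schedule).** A schedule is *universal* if, for every plant, every $(z^0,K^0)\in\mathbb R\times\mathcal K$, and every $r>0$, there are $a_0,\bar\delta,\bar T>0$ and $a\in(0,1)$ with the following property. For all $\delta\in(0,\bar\delta)$, all $T\ge\bar T$, and all sufficiently small $\gamma>0$,
$$K^k+\delta D_j\in\mathcal K,\qquad \|K^k-K^\star\|\le a_0(1-\gamma a)^k+r \tag{4}$$
for all $k\in\mathbb N$ and $j\in\mathcal I^k$.

This is the guarantee of [1, Theorem 2], except that the threshold on $\gamma$ may depend on $\delta$ and $T$. The relaxation is natural because the first update scales as $\gamma/\delta$, and it only strengthens our lower bounds.

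**Definition 2 (Destabilizing Schedule).** A schedule is *destabilizing* if there are a plant, $K^0\in\mathcal K$, and $T_0$ with the following property. For every $T\ge T_0$, every sufficiently small $\delta$, every $z^0$, and every sufficiently small $\gamma$, some tested gain gives a closed loop with spectral radius larger than one.

A universal schedule is clearly not destabilizing. Finally, we call a schedule *balanced* if
$$\sum_j(x_j^\top Wx_j)M_j=0\qquad\text{for all }W\in\mathbb S^n. \tag{5}$$
Lemma 3 shows that every universal schedule is balanced.

## IV. Shortest Schedules: Lower Bounds and Construction

The joint moments of a schedule are collected in the linear maps
$$\mathcal G_W(Z)=\sum_j(x_j^\top Wx_j)\langle D_j,Z\rangle M_j,\qquad W\in\mathbb S^n,\quad Z\in\mathbb R^{m\times n}.$$

**Theorem 1 (Structure Forced by Stability).** *Let $n\ge4$. If a balanced schedule is not destabilizing, then there are $X\succeq0$ and linear maps $\mathcal C,\mathcal L$ on $\mathbb R^{m\times n}$ such that*
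$$\mathcal G_W(Z)=\operatorname{Tr}(XW)\,\mathcal C(Z)+\mathcal L(ZW)\qquad\text{for all }W,Z. \tag{6}$$

The first term in (6) is the one obtained by testing every dither from every initial state. The second term is the only additional coupling between dithers and initial states that can preserve stability.

**Theorem 2 (Lower Bound).** *Let $n\ge4$ and $m\ge1$. Every universal schedule satisfies*
$$N\ \ge\ n(mn+1)-m\min\Big\{\nu+1,\frac{n(n+1)}2\Big\}\ \ge\ \frac{mn(n-1)}2+n .$$
*If $\nu\le n$, then $N\ge n(mn+1)$.*

We now describe a schedule that exploits the second term in (6). For $y\in\mathbb R^{n+2}$ with $\sum_iy_i=0$, expanding the fourth powers gives
$$\sum_{i<l}(y_i-y_l)^4-(n+2)\sum_iy_i^4=3\|y\|^4 .$$
The left side involves $L=(n+2)(n+3)/2$ linear forms. Choose orthonormal coordinates $(v_0,v)\in\mathbb R\times\mathbb R^n$ on the hyperplane, with the first axis neither parallel nor orthogonal to any of these forms. The identity becomes
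$$\sum_{l=1}^Lw_l(b_lv_0+\xi_l^\top v)^4=3(v_0^2+\|v\|^2)^2,$$
with $\|\xi_l\|=1$, $b_l\ne0$, and real weights $w_l$, some of them negative. The terms of degree zero and one in $v_0$ give
$$\sum_lw_l(\xi_l^\top v)^4=3\|v\|^4,\qquad\sum_lw_lb_l(\xi_l^\top v)^3=0. \tag{7}$$

The *aligned schedule* consists of the $mL$ triples
$$\big(\xi_l,\ \ b_l^{-1}\hat e_\alpha\xi_l^\top,\ \ w_lb_l\,\hat e_\alpha\xi_l^\top\big),\qquad \alpha\le m,\quad l\le L. \tag{8}$$
Each experiment perturbs one row of the gain in the direction of its own initial state.

**Theorem 3 (Upper Bound).** *For all $m,n\ge1$ and every choice of batches, the aligned schedule is universal. There is also a universal schedule with initial states $e_1,\dots,e_n$ and $N=n(mn+1)$.*

Consequently, for $n\ge4$, the length $N^\star$ of the shortest universal schedule satisfies
$$\frac{mn(n-1)}2+n\le N^\star\le\frac{m(n+2)(n+3)}2 .$$
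Hence $N^\star=\frac12mn^2(1+O(1/n))$, uniformly in $m$. The aligned schedule is shorter than $n(mn+1)$ for every $n\ge6$.

**Remark 1.** The plants used in the lower bound depend on the schedule and may be badly conditioned. The bound concerns experiments per period. It does not cover fresh random sampling, adaptive schedules, nonlinear processing of the costs, or guarantees for a restricted family of plants.

## V. Stability Analysis

We first reduce (3) to an averaged system. We then derive necessary conditions for universality and use them to prove the three theorems.

### A. Averaged System Analysis

For fixed $\delta$ and $T$, the right side of (3) is polynomial in $(z,K)$ and periodic in $k$. Since $\sum_jM_j=0$, uniformly on bounded sets of $(z^k,K^k)$,
$$K^{k+p}=K^k-\gamma\Phi_{\delta,T}(K^k)+O(\gamma^2),\qquad \Phi_{\delta,T}(K)=\frac1\delta\sum_jV_T(K+\delta D_j,x_j)M_j. \tag{9}$$

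Thus (3), sampled once per period, is a perturbed Euler scheme, as in standard averaging [17]. The averaged equation for $z$ is linear in $z$ and does not affect $K$. If the solution of $\dot K=-\Phi_{\delta,T}(K)$ from $K^0$ exists on $[0,\bar\tau]$, then
$$K^{\lfloor p\tau/\gamma\rfloor}\to K(\tau)\quad\text{uniformly on }[0,\bar\tau],\text{ as }\gamma\to0. \tag{10}$$
For a universal schedule with $\delta<\bar\delta$ and $T\ge\bar T$, it follows from (4) that this solution exists for all $\tau\ge0$ and satisfies
$$\|K(\tau)-K^\star\|\le a_0e^{-ap\tau}+r. \tag{11}$$

For a balanced schedule, $\sum_jV_T(K,x_j)M_j=0$, and therefore
$$\Phi_{\delta,T}(K)=\sum_jM_j\int_0^1\langle D_j,\nabla V_T(K+\beta\delta D_j,x_j)\rangle\,d\beta .$$
Define
$$\Phi_T(K)=\sum_j\langle D_j,\nabla V_T(K,x_j)\rangle M_j,\qquad\Phi(K)=\sum_j\langle D_j,\nabla V(K,x_j)\rangle M_j .$$
Then $\Phi_{\delta,T}\to\Phi_T$ locally uniformly on $\mathbb R^{m\times n}$ as $\delta\to0$. Also, $\Phi_{\delta,T}\to\Phi$ locally uniformly on $\mathcal K$ as $(\delta,T)\to(0,\infty)$. Both limits are locally Lipschitz, so the corresponding solutions converge on compact time intervals.

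**Lemma 2 (Descent Suffices).** *Consider a balanced schedule. If, for every plant, there is $c>0$ such that $\langle\nabla J,\Phi\rangle\ge c\|\nabla J\|^2$ on $\mathcal K$, then the schedule is universal.*

Appendix B contains the proof.

### B. Necessary Conditions

The first condition excludes drift at the optimum and spurious equilibria.

**Lemma 3 (Balance and Nondegeneracy).** *A universal schedule is balanced, and the linear map*
$$\mathcal H(Z)=\sum_j\langle D_j,Zx_jx_j^\top\rangle M_j$$
*is invertible.*

The second condition comes from gains at which two complex pairs of closed-loop eigenvalues lie on the unit circle.

**Lemma 4 (Escape Through a Corner).** *Let $n\ge4$ and consider a balanced schedule. For $i=1,2$, let $U_i,\Xi_i\in\mathbb R^{n\times2}$ and $S_i\in\mathbb R^{m\times2}$, with $\Xi_1^\top U_2=\Xi_2^\top U_1=0$. Set $Z_i=S_iU_i^\top$ and $W_i=\Xi_i\Xi_i^\top$. If*
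$$\langle Z_1+Z_2,\mathcal G_{W_i}(Z_i)\rangle<0\qquad\text{for }i=1,2, \tag{12}$$
*then the schedule is destabilizing.*

These lemmas are proved in Appendices C and D.

### C. Proof of Theorem 1

The idea is to apply Lemma 4 with $Z_2$ close to $-Z_1$, so that the corner is a thin wedge. Write $\mathcal G_v$ for $\mathcal G_{vv^\top}$. Fix $v_1,v_2\in\mathbb R^n$. We claim that
$$\langle s'u'^\top,\mathcal G_{v_1}(su^\top)\rangle\ \langle s'u'^\top,\mathcal G_{v_2}(su^\top)\rangle\ \ge\ 0 \tag{13}$$
for all $s,s'\in\mathbb R^m$, $u'\in\mathbb R^n$, and $u\in\{v_1,v_2\}^\perp$.

Suppose not. After changing the sign of $s'$ if needed, the first factor is negative and the second is positive. Since $n\ge4$, there is an arbitrarily small $\tilde u\in\{v_1,v_2\}^\perp$ that is linearly independent of $u$. Choose it so that both signs persist when $su^\top$ is replaced by $su^\top+s'\tilde u^\top$. Set
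$$U_1=[u,\tilde u],\quad U_2=[u,\tilde u-\epsilon u'],\quad S_1=-S_2=[s,s'],\quad\Xi_1=[v_1^\epsilon,0],\quad\Xi_2=[v_2,0],$$
where $v_1^\epsilon$ is the orthogonal projection of $v_1$ onto $\ker U_2^\top$.

The orthogonality conditions of Lemma 4 hold, and $Z_1+Z_2=\epsilon s'u'^\top$. As $\epsilon\to0$, we have $Z_2\to-Z_1$. We also have $v_1^\epsilon\to v_1$, because $U_1$ has rank two. Hence (12) holds for small $\epsilon>0$, a contradiction. This proves (13).

Two linear forms with a nonnegative product are linearly dependent. The factors in (13) are linear in each of $s,s',u,u'$. On a product of open balls where the first factor does not vanish, their ratio is therefore independent of each argument, and so is constant. Both factors are polynomials. Thus, if the first is not identically zero, the second is a constant nonnegative multiple of it.

Let $c(v)u$ be the vector listing the entries of $\mathcal G_v(\hat e_\alpha u^\top)$ for $\alpha=1,\dots,m$. We have just verified the hypothesis of Lemma 1. Its conclusion reads
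$$\mathcal G_v(su^\top)=(v^\top Xv)\,\mathcal C(su^\top)+(u^\top v)\,\mathcal L(sv^\top)$$
for suitable linear maps $\mathcal C$ and $\mathcal L$. This is (6) for $W=vv^\top$ and $Z=su^\top$. Linearity gives the general case. ∎

### D. Proof of Theorem 2

By Lemma 3 and Theorem 1, (5) and (6) hold and $\mathcal H$ is invertible. We bound from below and from above the dimension of a space of tensors that the schedule cannot detect.

*Step 1: Consequences of nondegeneracy.* Let $W_{il}=\frac12(e_ie_l^\top+e_le_i^\top)$. Then $\mathcal H(Z)=\sum_{i,l}\mathcal G_{W_{il}}(Ze_ie_l^\top)$, so (6) gives
$$\mathcal H(Z)=\mathcal C(ZX)+\tfrac{n+1}2\mathcal L(Z). \tag{14}$$

Let $\mathcal E$ be the orthogonal complement of $\{u:\mathcal L(su^\top)=0\text{ for all }s\}$. Let $d=\dim\mathcal E$, and let $\Pi$ be the orthogonal projector onto $\mathcal E$. Thus $\mathcal L(Z)=\mathcal L(Z\Pi)$.

Injectivity of $\mathcal H$ gives $\ker X\cap\mathcal E^\perp=\{0\}$, that is, $\operatorname{ran}X+\mathcal E=\mathbb R^n$. Hence $\mathcal E'=\{v:Xv\in\mathcal E\}$ has dimension $d$. Surjectivity of $\mathcal H$ shows that
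$$\mathcal R=\{(Y,Y')\in(\mathbb R^{m\times n})^2:\ Y'=Y'\Pi,\ \ 2\mathcal C(Y)+\mathcal L(Y')=0\}$$
has dimension $(mn+md)-mn=md$.

For $v\in\mathcal E'$, define $\pi_v(Y,Y')=(Yv,Y'Xv)$. These maps have no common nonzero kernel element in $\mathcal R$. Indeed, suppose that they all annihilate $(Y,Y')\in\mathcal R$. Define $Z$ on $\operatorname{ran}X$ by $ZX=Y$, which is possible since $\ker X\subset\mathcal E'$. Define it on $\mathcal E$ by $Z=Y'/(n+1)$. Both definitions give zero on the intersection $X\mathcal E'$, so they are consistent. By (14), $\mathcal H(Z)=0$. Hence $Z=0$ and $Y=Y'=0$.

We can order a basis $v_1,\dots,v_d$ of $\mathcal E'$ so that
$$\mathcal R_l:=\mathcal R\cap\bigcap_{i\le l}\ker\pi_{v_i}\quad\text{satisfies}\quad\dim\mathcal R_l\le m(d-l). \tag{15}$$
To see this, note that the $d-l$ maps not yet used are jointly injective on $\mathcal R_l$. One of them therefore has rank at least $\dim\mathcal R_l/(d-l)$ on it, and we choose that one next.

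*Step 2: Undetected tensors.* For a bilinear map $\Gamma:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$, regard $\Gamma(\cdot,v)$ and $\Gamma(v,\cdot)$ as $m\times n$ matrices. Let $\mathcal N$ be the space of all $\Gamma$ for which some $g\in\mathbb R^n$ satisfies
$$\langle D_j,\Gamma(\cdot,x_j)\rangle=g^\top x_j,\qquad j=1,\dots,N. \tag{16}$$
The $x_j$ span $\mathbb R^n$ because $\mathcal H$ is injective, so $\Gamma$ determines $g$. Counting equations gives
$$\dim\mathcal N\ge mn^2+n-N. \tag{17}$$

Multiply (16) by $(v^\top x_j)M_j$ and sum over $j$. The right side vanishes by (5). With $\theta=\sum_i\Gamma(e_i,e_i)$, formula (6) gives
$$\mathcal C(\Gamma(\cdot,Xv))+\tfrac12\mathcal L\big(\Gamma(v,\cdot)+\theta v^\top\big)=0 .$$
Thus each $\Gamma\in\mathcal N$ defines a linear map $\phi:\mathbb R^n\to\mathcal R$ by
$$\phi(v)=(Y_v,Y_v'):=\Big(\Gamma(\cdot,Xv),\ \big(\Gamma(v,\cdot)+\theta v^\top\big)\Pi\Big).$$

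The correspondence $\Gamma\mapsto\phi$ is injective. Indeed, let $\Pi'$ be a projector along $\operatorname{ran}X$ onto a subspace of $\mathcal E$. If $\phi=0$, then $\Gamma(v,w)=-(v^\top\Pi'w)\theta$. Taking the trace gives $\theta=-\operatorname{Tr}(\Pi')\theta$. Since $\operatorname{Tr}(\Pi')\ge0$, we get $\theta=0$ and $\Gamma=0$.

*Step 3: Upper bound on $\dim\mathcal N$.* For $v,w\in\mathcal E'$, the definitions give
$$Y_w'Xv=Y_vw+(w^\top Xv)\theta. \tag{18}$$
Suppose that $\phi(v)=0$. Taking $w=v$ and using $X\succeq0$, we find that $\theta=0$ or $Xv=0$. The last term in (18) therefore vanishes for every $w$. Using (18) for both $(v,w)$ and $(w,v)$ gives $\pi_v(\phi(w))=0$ for all $w\in\mathcal E'$.

Complete $v_1,\dots,v_d$ to a basis of $\mathbb R^n$, and impose on $\mathcal N$ the conditions $\phi(v_1)=0,\dots,\phi(v_n)=0$ in turn. For $l<d$, the first $l$ conditions force $\phi(v_{l+1})\in\mathcal R_l$. By (15), the next condition lowers the dimension by at most $m(d-l)$. Each of the last $n-d$ conditions lowers it by at most $md$. Only $\Gamma=0$ satisfies them all. Together with (17), this yields
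$$N\ge n(mn+1)-m\kappa,\qquad\kappa:=\frac{d(d+1)}2+d(n-d)\le\frac{n(n+1)}2. \tag{19}$$

*Step 4: Number of initial states.* The space $\mathcal W=\{W\in\mathbb S^n:x_j^\top Wx_j=0\text{ for all }j\}$ has codimension at most $\nu$. For $W\in\mathcal W$, (6) gives
$$\operatorname{Tr}(XW)\,\mathcal C(Z)=-\mathcal L(ZW)\quad\text{for all }Z. \tag{20}$$
If also $\operatorname{Tr}(XW)=0$, then $\Pi W=0$. This last condition has codimension $\kappa$ in $\mathbb S^n$. Hence $\kappa\le\nu+1$, which proves the first assertion.

Now let $\nu\le n$. Since $n(n+1)/2>n+1$, we have $d<n$, so $\mathcal L$ is not surjective. As $\mathcal H$ is surjective, (14) shows that $\operatorname{ran}\mathcal C\not\subset\operatorname{ran}\mathcal L$. By (20), every $W\in\mathcal W$ then satisfies both $\operatorname{Tr}(XW)=0$ and $\Pi W=0$.

These conditions are independent: for $0\ne u\in\mathcal E^\perp$, the matrix $uu^\top$ satisfies the second but not the first. Thus $\kappa+1\le\nu\le n$. Since $d\ge1$ would imply $\kappa\ge n$, we conclude that $\kappa=0$, and (19) finishes the proof. ∎

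### E. Proof of Theorem 3

Polarizing the second identity in (7) shows that (8) is balanced. Taking $W=I$ in (5) gives $\sum_jM_j=0$. Polarizing the first identity gives, for every $H\in\mathbb R^{n\times n}$,
$$\sum_lw_l(\xi_l^\top H\xi_l)\,\xi_l\xi_l^\top=H+H^\top+\operatorname{Tr}(H)I .$$
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $F$. By (1),
$$\Phi(K)=\sum_lw_l\nabla V(K,\xi_l)\xi_l\xi_l^\top=E\sum_{t\ge0}F^t\big(F^t+(F^t)^\top+\operatorname{Tr}(F^t)I\big)=E(\Sigma+G),$$
where $G$ is the real matrix
$$G=(I-F^2)^{-1}+\sum_{i=1}^n(I-\lambda_iF)^{-1}.$$

The bias $EG$ does not disappear as $\delta\to0$ and $T\to\infty$. We show that it never opposes descent. Since $F\Sigma F^\top=\Sigma-I$, each $H\in\{F^2,\lambda_1F,\dots,\lambda_nF\}$ satisfies $H\Sigma H^*\preceq\Sigma$. With $\Psi=(I-H)^{-1}$, the classical positive-real identity gives
$$\Psi\Sigma+\Sigma\Psi^*-\Sigma=\Psi(\Sigma-H\Sigma H^*)\Psi^*\succeq0 .$$
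Summing over these $n+1$ matrices yields $G\Sigma+\Sigma G^\top\succeq(n+1)\Sigma$. Therefore, on all of $\mathcal K$,
$$\langle\nabla J,\Phi\rangle\ \ge\ \frac1n\|E\Sigma\|^2+\frac{n+1}{2n}\operatorname{Tr}(E\Sigma E^\top)\ \ge\ n\|\nabla J\|^2 .$$
Lemma 2 proves the first assertion.

For the second, follow [8] and take the vertices $D^1,\dots,D^{mn+1}$ of a centered regular simplex in $\mathbb R^{m\times n}$. Scale them so that $\sum_l\langle D^l,Z\rangle D^l=Z$ for all $Z$. The $n(mn+1)$ triples $(e_i,D^l,D^l)$ form a balanced schedule with $\Phi=n\nabla J$, and Lemma 2 applies again. ∎

## VI. Examples

*Schedule lengths.* The induction-motor example of [1] has $m=n=4$ and dither period 19, so it uses 76 experiments per period. With four initial states, the shortest universal schedule has exactly 68.

For $m=10$ and $n=100$, the gain has 1,000 entries, and the minimum with 100 initial states is 100,100 experiments. The aligned schedule uses 52,530, and no universal schedule uses fewer than 49,600.

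*Repeating a random sample.* A long period does not ensure stability. Let $n\ge4$, and draw any finite number, at least two, of independent pairs $(x_l,D_l)$. Take $x_l$ uniform on the sphere and $D_l$ standard Gaussian, independent of $x_l$. Repeat forever the balanced schedule formed by $(x_l,D_l,D_l)$ and $(x_l,-D_l,-D_l)$.

For $Z=\hat e_1e_3^\top$, condition (6) would make $\mathcal G_{e_1}(Z)$ and $\mathcal G_{e_2}(Z)$ linearly dependent. Their Gram determinant is an analytic function of the sample. It is nonzero when $x_1=e_1$, $x_2=e_2$, $D_1=Z$, $D_2=Z+\hat e_1e_4^\top$, and all other dithers vanish. Hence it is nonzero almost surely. By Theorem 1, this schedule is almost surely destabilizing, whatever the sample size.

## VII. Conclusions

For fixed periodic schedules with zero-mean linear demodulation, the guarantee of EXP-LQR requires asymptotically $mn^2/2$ experiments per period, and this number suffices. For $n\ge4$, testing a minimal dither from every canonical state is exactly optimal among schedules with $n$ initial states. Saving a constant fraction of the experiments requires on the order of $n^2$ distinct initial states. Our general bounds differ by $3m(n+1)-n$, and the exact minimum remains open.

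## Appendix

### A. Proof of Lemma 1

We use the following fact. Let $f_i(v)$ be quadratic forms indexed by at least two of the coordinates of $v$. If $f_iv_l=f_lv_i$ for all these indices on a dense set, then $f_i=\ell(v)v_i$ for a single linear form $\ell$. Indeed, the equalities are polynomial identities, so $v_i$ divides $f_i$ and the quotients agree.

If $c(v)$ vanishes on $v^\perp$ for every $v$, then each of its rows is a multiple of $v^\top$ for $v\neq0$. The fact gives the result with $X=0$.

Otherwise, there is $u_0$ such that $v\mapsto c(v)u_0$ is not identically zero on $u_0^\perp$. Choose linearly independent $w_1,w_2\in u_0^\perp$ with $c(w_i)u_0\ne0$. By hypothesis, $c(w_2)=t\,c(w_1)$ on $\mathcal U=\{w_1,w_2\}^\perp$, with $t>0$. Rescale $w_2$ so that $t=1$. There is then a matrix $c_0$ that agrees with $c(w_i)$ on $w_i^\perp$ for both $i$, and it is nonzero on $\mathcal U$.

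Since $\dim\mathcal U\ge2$, for a dense set of $v$ the vectors $v,w_1,w_2$ are independent and $c_0$ is nonzero on $\mathcal U\cap v^\perp$. For such $v$, the hypothesis gives $c(v)=t_ic_0$ on $\{v,w_i\}^\perp$, with $t_i\ge0$. Both subspaces contain $\mathcal U\cap v^\perp$, so $t_1=t_2=:q(v)$. Their sum is $v^\perp$. Hence every row of $c(v)-q(v)c_0$ is a multiple of $v^\top$.

Choose orthonormal coordinates in which some row of $c_0$ equals $\beta e_1^\top$ with $\beta\ne0$. Let $(f_1,\dots,f_n)$ be the corresponding row of $c(v)$. The fact gives $f_i=\ell(v)v_i$ for $i\ge2$. It follows that $\beta q(v)=f_1(v)-\ell(v)v_1$ on a dense set. On that set, $q$ agrees with a quadratic form $v^\top Xv$, and $X\succeq0$ because $q\ge0$. Applying the fact to every row of $c(v)-(v^\top Xv)c_0$ completes the proof. ∎

### B. Proof of Lemma 2

Put $\tilde J=J-J(K^\star)$. By (2), $\tilde J\le\mu'\langle\nabla J,\Phi\rangle$ for some $\mu'\ge1$. Let $\varepsilon=\psi r^2/4$. The set $\Omega=\{\tilde J\le\tilde J(K^0)+\varepsilon\}$ is compact, so it has a compact neighborhood $\Omega'\subset\mathcal K$.

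Choose $\bar\delta$ and $\bar T$ so that two conditions hold for $\delta<\bar\delta$ and $T\ge\bar T$. First, $K+\delta D_j\in\mathcal K$ for all $K\in\Omega'$ and all $j$. Second, $\|\nabla J\|\,\|\Phi_{\delta,T}-\Phi\|\le\varepsilon/(2\mu')$ on $\Omega$. Fix such $\delta$ and $T$.

While the gains remain in $\Omega'$, the measured costs are uniformly bounded. For $\gamma\le1$, so is $z^k$, because it is a convex combination of $z^0$ and these costs. Suppose that a period starts at $K^k\in\Omega$. For small $\gamma$, the next $p$ iterates are within $O(\gamma)$ of $K^k$ and lie in $\Omega'$. Then (9) gives
$$\tilde J(K^{k+p})\le\Big(1-\frac\gamma{\mu'}\Big)\tilde J(K^k)+\frac{\gamma\varepsilon}{2\mu'}+O(\gamma^2)\le\Big(1-\frac\gamma{\mu'}\Big)\tilde J(K^k)+\frac{\gamma\varepsilon}{\mu'} .$$

By induction, $\tilde J(K^{lp})\le(1-\gamma/\mu')^l\tilde J(K^0)+\varepsilon$ for all $l$. In particular, every period starts in $\Omega$ and every tested gain is stabilizing. By (2),
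$$\|K^{lp}-K^\star\|\le(1-\gamma/\mu')^{l/2}\sqrt{\tilde J(K^0)/\psi}+r/2 .$$
For small $\gamma$, the motion within a period is at most $r/2$. Bernoulli's inequality now gives (4) with $a=1/(2p\mu')$ and $a_0=1+2\sqrt{\tilde J(K^0)/\psi}$. ∎

### C. Proof of Lemma 3

Fix a plant and suppose that $Y:=\sum_jV(K^\star,x_j)M_j\ne0$. For small $r$ and $\delta$ and large $T$, we have $\langle Y,\Phi_{\delta,T}(K)\rangle\ge\|Y\|^2/(2\delta)$ whenever $\|K-K^\star\|\le2r$. By (11), the averaged solution eventually stays in this ball. Then $\langle Y,K(\tau)\rangle\to-\infty$, a contradiction. Thus (5) holds for $W=P_{K^\star}$.

Now take $A=\epsilon A_0$ with $(A_0,B)$ controllable, and let $\epsilon\to0$. Comparing with the zero gain gives $Q\preceq P_{K^\star}\preceq P_0\to Q$. Hence (5) holds for every $Q\succ0$, and by linearity for every $W\in\mathbb S^n$.

Next suppose that $\mathcal H(Z)=0$, where $Z$ has rank $q\ge1$. Choose a basis $f_1,\dots,f_n$ whose last $n-q$ vectors span $\ker Z$. Define $Ff_i=f_{i+q}$, with $f_i=0$ for $i>n$, and let $B=[f_1,\dots,f_q,0,\dots,0]$. Then $F$ is nilpotent, $(F,B)$ is controllable, and $ZF=0$. With $P=\sum_{t\ge0}(F^t)^\top F^t$, set
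$$K^0=\epsilon(Z-B^\top PF),\quad R=I/\epsilon,\quad Q=I-(K^0)^\top RK^0,\quad A=F-BK^0 .$$
For small $\epsilon>0$, this is a plant. At $K^0$, the closed loop is $F$, and we have $P_{K^0}=P$ and $E=Z\ne0$. Thus $K^0\ne K^\star$.

Since $ZF=0$, (1) gives $\nabla V(K^0,x)=Zxx^\top$, so $\Phi(K^0)=\mathcal H(Z)=0$. For each fixed $\tau$, the averaged solution $K(\tau)$ therefore tends to $K^0$ as $(\delta,T)\to(0,\infty)$. Taking $r=\|K^0-K^\star\|/2$ in (11) gives $r\le a_0e^{-ap\tau}$ for all $\tau$, which is false. ∎

### D. Proof of Lemma 4

*Step 1: Normalization.* The strict inequalities (12) survive small perturbations. Since $n\ge4$, the ranges of $\Xi_1$ and $U_2$ lie in two mutually orthogonal planes. We perturb the two matrices within these planes so that both have rank two, and we do the same for $\Xi_2$ and $U_1$.

Next replace $(\Xi_1,U_2)$ by $(O\Xi_1,OU_2)$, with $O\in SO(n)$. Both determinants $\det(\Xi_i^\top U_i)$ become analytic functions on the connected group $SO(n)$, and neither is identically zero. Hence both are nonzero for some $O$ arbitrarily close to $I$.

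Finally, replace $U_i$ by $U_i(\Xi_i^\top U_i)^{-1}$ and $S_i$ by $S_i(\Xi_i^\top U_i)^\top$. This leaves $Z_i$ unchanged and gives $\Xi_i^\top U_i=I_2$. By (12), each $Z_i$ is nonzero. Their row spaces intersect trivially, so $Z_1$ and $Z_2$ are linearly independent.

*Step 2: The plant.* Complete $[U_1,U_2]$ to an invertible matrix $U$ by appending a basis of $\ker[\Xi_1,\Xi_2]^\top$. The first four rows of $U^{-1}$ are those of $\Xi_1^\top$ and $\Xi_2^\top$. Let $\Theta_1,\Theta_2$ be the plane rotations by $\pi/2$ and $\pi/3$. Let $\Lambda$ be diagonal with $n-4$ distinct entries in $(0,1/2)$, and let $\mathbf 1$ be the $(n-4)\times m$ matrix of ones. Define
$$A=U\operatorname{diag}(\Theta_1,\Theta_2,\Lambda)U^{-1},\qquad B=U\begin{bmatrix}2\Theta_1S_1^\top\\2\Theta_2S_2^\top\\\mathbf 1\end{bmatrix},\qquad Q=I_n,\quad R=I_m .$$
The eigenvalues of $A$ are simple. Since each $S_i$ is real and nonzero, no left eigenvector of $A$ annihilates $B$. Hence $(A,B)$ is controllable.

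Near $K=0$, the eigenvalues $\lambda_a$ and spectral projectors $\Pi_a$ of $A+BK$ depend smoothly on $K$. Let $\rho_i(K)$ be the modulus of the conjugate pair issuing from $\Theta_i$. Then $\rho_i^2$ is the determinant of $A+BK$ on the corresponding invariant plane. First-order perturbation at $K=0$ gives
$$d\log\rho_i=\tfrac12\operatorname{Tr}\big(\Theta_i^{-1}\Xi_i^\top B\,dK\,U_i\big)=\langle Z_i,dK\rangle. \tag{21}$$

*Step 3: The truncated gradient.* Put $\sigma_i=\sum_{t<T}t\rho_i^{2t}$. We claim that, as $(K,T)\to(0,\infty)$ and for each fixed $x$,
$$\nabla V_T(K,x)=\sum_{i=1}^2\tfrac12\|U_i\|^2\sigma_i\,(x^\top W_ix)Z_i+o(\sigma_1+\sigma_2). \tag{22}$$
Here $K$ need not be stabilizing. Write
$$V_T(K,x)=\sum_{a,b}c_{ab}\sum_{t<T}(\lambda_a\lambda_b)^t,\qquad c_{ab}=\tfrac12(\Pi_ax)^\top(I+K^\top K)\Pi_bx .$$

The two terms in which $\lambda_a,\lambda_b$ form the $i$-th conjugate pair sum to $c_i(K)\sum_{t<T}\rho_i^{2t}$. At $K=0$, we have $\Pi_a=U_i\zeta\zeta^*\Xi_i^\top$ with $\zeta=(1,\pm\mathrm i)^\top/\sqrt2$. Therefore
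$$c_i(0)=\|\Pi_ax\|^2=\tfrac14\|U_i\|^2\,x^\top W_ix .$$
The gradient of $\sum_{t<T}\rho_i^{2t}$ is $2\sigma_i\nabla\log\rho_i$. By (21), these contributions give the main term of (22), up to $o(\sigma_1+\sigma_2)$.

To bound the rest, let $\rho=\max\{\rho_1,\rho_2\}$ and $\sigma=\max\{\sigma_1,\sigma_2\}$. Note that $\sigma\to\infty$. Differentiating the coefficients $c_{ab}$ contributes $O(\sum_{t<T}\rho^{2t})$. Every other product $\omega=\lambda_a\lambda_b$ stays away from $1$ and satisfies $|\omega|\le\rho^2$. The identity
$$(1-\omega)\sum_{t=1}^{T-1}t\omega^{t-1}=\sum_{t=0}^{T-2}\omega^t-(T-1)\omega^{T-1}$$
therefore bounds all remaining contributions by a constant multiple of
$$\sum_{t<T}\rho^{2t}+(T-1)\rho^{2(T-1)} .$$

Fix an integer $q\geq1$. The first summand is at most $\sum_{t<q}\rho^{2t}+\sigma/q$. For $\rho$ near $1$ and $T$ large, each of the last $q$ terms of $\sigma$ is at least half of the last one. The second summand is then at most $2\sigma/q$. Since $q$ is arbitrary, both summands are $o(\sigma)$. This proves (22).

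*Step 4: Loss of stability.* By (22),
$$\Phi_T(K)=\sum_{i=1}^2\tfrac12\|U_i\|^2\sigma_i\,\mathcal G_{W_i}(Z_i)+o(\sigma_1+\sigma_2).$$
Let $h=\log\rho_1+\log\rho_2$. Then $h(0)=0$ and $\nabla h(0)=Z_1+Z_2$. By (12), there are $\epsilon,\eta>0$ and $T_0$ such that
$$-\langle\nabla h(K),\Phi_T(K)\rangle\ge\eta\big(1+\|\Phi_T(K)\|\big)\qquad\text{for }\|K\|\le\epsilon,\quad T\ge T_0. \tag{23}$$

Since $Z_1$ and $Z_2$ are independent, (21) provides a direction that decreases both $\rho_1$ and $\rho_2$. We can therefore fix $K^0\in\mathcal K$ with $\|K^0\|<\epsilon/2$ and $h(K^0)>-\eta\epsilon/2$.

Let $T\ge T_0$ and follow $\dot K=-\Phi_T(K)$ from $K^0$. By (23), $\dot h\ge\eta(1+\|\dot K\|)$ inside the ball of radius $\epsilon$. Since $h$ is bounded there, the solution reaches the boundary of the ball at a finite time $\bar\tau$. It has then traveled a distance greater than $\epsilon/2$, so $h(K(\bar\tau))>0$. Hence $A+BK(\bar\tau)$ has spectral radius larger than one.

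This property is open. For all sufficiently small $\delta$, it also holds at time $\bar\tau$ for the solution of $\dot K=-\Phi_{\delta,T}(K)$ and for its perturbations by $\delta D_j$. By (10), it holds for the gains tested at iteration $\lfloor p\bar\tau/\gamma\rfloor$, for every $z^0$ and all sufficiently small $\gamma$. ∎
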